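\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.25cm,right=2.25cm,top=3cm]{geometry}
\usepackage{hyperref}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\LL{\mathcal{L}}
\newcommand\OO{\mathrm{O}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Glued instanton expansions]{Glued instanton expansions for dissipative
diffusions: optimal controls and free energies to all orders, uniformly in the
time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

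\begin{document}

\begin{abstract}
Free energies of diffusions at a low temperature $\eps$ are hard to sample, and the
control that would remove the variance solves a Hamilton--Jacobi--Bellman equation.
Ferr\'e and Grafke approximate its solution by a polynomial centered on the instanton,
for a fixed time horizon and provided the noiseless equation has a smooth solution.
We remove both restrictions by gluing such polynomials with positive weights. Consider
a smooth dissipative drift on $\R^d$, a constant nondegenerate noise and a smooth
subquadratic observable. For every $M$, we build offline an approximation of the optimal
control and of the free energy with error $\OO(\eps^M)$ on compact sets, and a
continuous-time importance sampling estimator with relative variance $\OO(\eps^M)$.
The constants do not depend on the horizon $T\in(0,\infty)$, so the bounds hold through all
metastable time scales. Nothing is assumed on the number or the nondegeneracy of the
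instantons. For any $\eta>0$, the construction uses $\OO(\eps^{-\eta})$ short instantons of the
dynamics and $\OO(\eps^{-d/2-\eta})$ weights, which limits its practical use to low dimension.
We also show that, for the double well, no polynomial in $\eps$ of fixed degree with
$T$-dependent coefficients approximates the free energy uniformly in $T$.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study the free energy $Z_\eps=\eps\log\E[e^{f(X_T)/\eps}]$ of a diffusion at a small
temperature $\eps$, together with the change of drift that samples it with zero variance.
This optimal control is the gradient of the solution $g_\eps$ to a
Hamilton--Jacobi--Bellman (HJB) equation, and importance sampling relies on approximating it.
The task is delicate, since a change of measure that is accurate only near the most likely
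path can increase the variance~\cite{GW}.

Ferr\'e and Grafke~\cite{FG} expand $g_\eps$ in powers of the distance to that path, the
instanton. The coefficients solve ordinary differential equations and are computed before
sampling. The quadratic term solves a Riccati equation and gives $Z_\eps$ up to
$\mathrm{o}(\eps)$. Their derivation is for a fixed horizon $T$ and assumes that the noiseless
HJB equation has a smooth solution, which they ensure by taking $T$ small. They ask how to glue
several expansions when this fails, how to control the remainders, and whether the variance
is really reduced. They also point to the difficulty of combining long times with small
temperatures, and their sampler for the double well deteriorates as $T$ grows.

Much is known when $T$ is fixed. The value function has a full expansion in regions where its
noiseless limit is regular~\cite{FS,FJ}. The expectation itself has been expanded for
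nondegenerate~\cite{BA} and degenerate~\cite{KS} instantons; see~\cite{SGG} for Riccati
formulas in the presence of symmetries. Concerning variance, Vanden-Eijnden and
Weare~\cite{VW} obtain a vanishing relative error under regularity assumptions by recomputing
the instanton along each trajectory; see~\cite{Sp,LLM} for refinements. The result closest to
ours is due to Ferr\'e~\cite{Fe}, who shows that the control of~\cite{FG} has relative variance
$\OO(\eps)$, for a unique instanton and under geometric conditions. The recent analysis
in~\cite{LRSS} also needs a unique dominating instanton, while~\cite{Ch} combines competing
instantons and tests the outcome numerically. For long horizons, Dupuis, Spiliopoulos and
Zhou~\cite{DSZ} design schemes for the escape from a stable equilibrium that do not degrade
with~$T$. To our knowledge, the literature has no expansion of the optimal control to all
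orders, and no sampler with vanishing relative variance, that is uniform in $T$ for a general
drift.

Our first goal is to provide both, for smooth dissipative drifts, constant nondegenerate noise
and smooth subquadratic observables. We compute instanton polynomials over one short time step,
turn them into a partition of unity, and propagate the weights of this partition with a
stochastic matrix. Theorem~\ref{th:main} states that the result approximates $g_\eps$ and
$\nabla g_\eps$ on compact sets to any prescribed order in $\eps$, and that the relative
variance of the associated estimator is of the same order, \emph{for all horizons at once}.
Shocks, caustics, continua of instantons and metastability are all allowed. The price is a
number of weights that grows almost like $\eps^{-d/2}$.

A second output is a deterministic formula for $Z_\eps$ with the same uniform accuracy, up to
and including the stationary regime. No refinement of the formula of~\cite{FG} by further powers
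of $\eps$ can do this: for the double well, every such formula has a uniform error of at least
$1/4$ in the limit $\eps\to0$ (Proposition~\ref{prop:dw}).

Several ingredients are borrowed. The gluing is a positive analogue of Gaussian beam
superposition~\cite{LRT}. It is related to the exponential mollification of
subsolutions~\cite{DW} and to the convolution of short time parametrices~\cite{Lu}. Adding up
the errors of the successive steps would give a bound linear in $T$. Our guide for avoiding this
is the fact that the stationary law of a finite Markov chain is stable under small relative
changes of the transition probabilities, however slowly the chain mixes~\cite{OC,TVW}. We need
a version of this fact at finite times, strong enough to bound a variance. Its proof uses the
polygon argument of Dmitriev and Dynkin~\cite{DD}, Ritt's resolvent condition~\cite{NZ} and a
discrete form of Tanaka's formula.

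Section~\ref{sec:setting} describes the problem and recalls the expansion of~\cite{FG}.
The glued control is built in Section~\ref{sec:glue} and the free energy formula follows in
Section~\ref{sec:Z}. Section~\ref{sec:appl} returns to the examples of~\cite{FG}, and
Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal control and instanton polynomials}\label{sec:setting}

\subsection{Dynamics and free energy}

Let $X$ solve $dX_t=b(X_t)\,dt+\sqrt\eps\,\sigma\,dB_t$ in $\R^d$, and set
\[
A_\eps=\E_{x_0}\big[e^{f(X_T)/\eps}\big],\qquad Z_\eps=Z_\eps(T)=\eps\log A_\eps .
\]
The following assumption is in force throughout.

\begin{assumption}\label{as}
The matrix $D=\sigma\sigma^{\mathrm T}$ is constant and positive definite. The functions $b$ and
$f$ are $C^\infty$, and $f(x)/|x|^2\to0$ as $|x|\to\infty$. There are a symmetric positive definite
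matrix $J$ and constants $c,C>0$ such that $Jx\cdot b(x)\le C-c|x|^2$ for all $x$.
\end{assumption}

This assumption is invariant under linear changes of variables. Replacing $X$ by $D^{-1/2}X$,
we take $\sigma=I$ from now on. The generator is $\LL=b\cdot\nabla+\frac\eps2\Delta$, and $P_s$
denotes the semigroup.

\subsection{Tilting and relative variance}

It is convenient to work with the remaining time $s=T-t$. We write
\[
\psi(s,x)=P_se^{f/\eps}(x),\qquad g_\eps(t,x)=\eps\log\psi(T-t,x),
\]
so that $Z_\eps=g_\eps(0,x_0)$. A bounded progressively measurable control $v$ defines the
Girsanov density
\[
\mathcal E=\exp\Big(\frac1{\sqrt\eps}\int_0^Tv_t\cdot dB_t-\frac1{2\eps}\int_0^T|v_t|^2dt\Big).
\]
Under the tilted law $\mathcal E\,\PP$, the process has drift $b+v$, and
$e^{f(X_T)/\eps}/\mathcal E$ is an unbiased estimator of $A_\eps$. Its relative variance is
\begin{equation}\label{eq:RV}
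\mathrm{RV}(v)=A_\eps^{-2}\,\E_{x_0}\big[e^{2f(X_T)/\eps}/\mathcal E\big]-1 ,
\end{equation}
where the expectation is under the original law. The zero variance feedback is
$\nabla g_\eps$.

\subsection{Expansion around one instanton}\label{sec:poly}

We need the expansion of~\cite{FG} for a slightly more general equation, containing a sign
$\kappa=\pm1$ and a parameter $y\in\R^d$:
\begin{equation}\label{eq:HJB}
\partial_sG=b\cdot\nabla G+\frac\kappa2\big(|\nabla G|^2+\eps\Delta G\big),\qquad
G(0,x,y)=\varphi(x,y).
\end{equation}
Space derivatives act on $x$. For $\kappa=1$ and $\varphi=f$, this is the HJB equation solved by
$\eps\log\psi$. The instanton attached to a pair $(z,y)$ is the characteristic
\begin{equation}\label{eq:inst}
\dot\phi=-b(\phi)-\kappa\theta,\qquad \dot\theta=(\nabla b)^{\mathrm T}(\phi)\,\theta,\qquad
\phi_0=z,\quad\theta_0=\nabla\varphi(z,y).
\end{equation}
Fix an even integer $m\ge2$. Let $\Pi_m$ take the Taylor series at the origin in the variables
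$(\xi,\zeta,\eps)$ and keep the monomials $\xi^\alpha\zeta^\beta\eps^k$ whose degree, counted as
$|\alpha|+|\beta|+2k$, is at most $m$. The \emph{instanton polynomial} $p(s,\xi,\zeta)$, whose
dependence on $\eps$ is left implicit, solves
\begin{equation}\label{eq:poly}
\begin{aligned}
\partial_sp&=\Pi_m\Big[\big(b(\phi_s+\xi)-b(\phi_s)\big)\cdot\nabla_\xi p
+\frac\kappa2\big(|\nabla_\xi p-\theta_s|^2-|\theta_s|^2+\eps\Delta_\xi p\big)\Big],\\
p(0,\xi,\zeta)&=\Pi_m\,\varphi(z+\xi,y+\zeta).
\end{aligned}
\end{equation}
This is a finite system of ordinary differential equations, designed so that $p$ approximates
$G(s,\phi_s+\xi,y+\zeta)$. For $m=2$, $\kappa=1$ and $\varphi=f$, it gives
\begin{equation}\label{eq:FG}
p=f(z)-\frac12\int_0^s|\theta|^2+\frac\eps2\int_0^s\operatorname{Tr}K+\theta_s\cdot\xi
+\frac12\,\xi\cdot K_s\xi ,
\end{equation}
where $\dot K=(\nabla b)^{\mathrm T}K+K\nabla b+\theta\cdot\nabla^2b+K^2$ and $K_0=\nabla^2f(z)$.
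This is the approximation of $g_\eps$ derived in~\cite[Appendix~B]{FG}. In regions of regularity,
$p$ is a Taylor polynomial of the classical small noise series~\cite{FS,FJ}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of the optimal bias for all horizons}

\subsection{Gluing the expansions}\label{sec:glue}

The construction has parameters $r<R$, $C_*$, $\tau$, $m$ and $\eta\in(0,1)$, none of which depends
on $\eps$ or $T$. Let $\chi$ be a smooth radial nonincreasing function, equal to $1$ for $|x|\le1$
and to $0$ for $|x|\ge2$. We regard
\[
\bar b=\chi(\cdot/R)\,b,\qquad \bar f=\chi(\cdot/R)\,f
\]
as functions on the torus $\TT=\R^d/\ell\Z^d$, with $\ell=4R+50$. Let $y_1,\dots,y_N$ be the cubic
grid of $\TT$ with mesh $h=\ell/\lceil\eps^{-1/2-\eta/d}\rceil$. Thus $N=\OO(\eps^{-d/2-\eta})$.

\smallskip\noindent\emph{Local expansions.}
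We propagate a Gaussian observable for a time $\tau$ and then write the result as a mixture of
the original Gaussians. The second operation amounts to running the free heat equation backward.
We therefore use~\eqref{eq:inst}--\eqref{eq:poly} in two consecutive stages, with
\begin{equation}\label{eq:stages}
\varphi(x,y)=-\frac{|x-y|^2}{2\tau},\qquad
(b,\kappa)=\begin{cases}(\bar b,\,1)&\text{for }s\le\tau,\\ (0,-1)&\text{for }s>\tau.\end{cases}
\end{equation}
Put $\lambda=\eps^{\eta/(2d)}$, and choose a maximal $\lambda/10$-separated family
$(z^\iota,y^\iota)$ in $\{(z,y)\in\TT^2:|z-y|\le10\}$. It has $\OO(\eps^{-\eta})$ elements. Let
$\phi^\iota$ and $p^\iota$ be the corresponding instantons and polynomials. For $s\le2\tau$ and
$|x-y|\le3$, define
\[
\widehat G(s,x,y)=\frac{\sum_\iota\chi_\iota\,p^\iota(s,x-\phi_s^\iota,y-y^\iota)}{\sum_\iota\chi_\iota},
\qquad
\chi_\iota=\chi\Big(\frac{x-\phi^\iota_s}\lambda\Big)\chi\Big(\frac{y-y^\iota}\lambda\Big).
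\]
This yields a partition of unity on $\TT$ and a stochastic matrix:
\begin{equation}\label{eq:uQ}
u_j(s,x)=\frac{\chi(x-y_j)\,e^{\widehat G(s,x,y_j)/\eps}}{\sum_k\chi(x-y_k)\,e^{\widehat G(s,x,y_k)/\eps}},
\qquad Q_{ij}=u_j(2\tau,y_i).
\end{equation}

\smallskip\noindent\emph{Weights.}
The observable is decomposed by the same backward heat flow. Let $p_j$ solve~\eqref{eq:poly} with
$(b,\kappa,\varphi)=(0,-1,\bar f)$ along the straight line $\phi_s=z+s\nabla\bar f(z)$ that satisfies
$\phi_\tau=y_j$. We set $w^0_j=e^{p_j(\tau,0,0)/\eps}$ and
\begin{equation}\label{eq:Psi}
w^n=Q^nw^0,\qquad \Psi(n\tau+s,x)=\sum_{j=1}^Nw_j^n\,u_j(s,x)\quad\text{for }0\le s<\tau .
\end{equation}

\smallskip\noindent\emph{Control.}
The time $T_*=e^{C_*/\eps}$ will exceed the mixing time of the dynamics. Our approximation of
$g_\eps$ is
\begin{equation}\label{eq:ghat}
\hat g(t,x)=\eps\log\Psi\big(\min(T-t,T_*),x\big).
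\end{equation}
For sampling, let $t_0=\max(T-T_*,0)$ and $\rho=\inf\{t\ge t_0:|X_t|\ge R\}$, and use
\begin{equation}\label{eq:control}
\hat v_t=\nabla\hat g(t,X_t)\;\mathbf 1_{\{t_0\le t<\rho,\ |X_{t_0}|\le r\}} .
\end{equation}
When $T\le T_*$ and $|x_0|\le r$, this is the feedback $\nabla\hat g$, switched off if the
trajectory leaves a large ball.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and fix $M\ge1$, $\eta\in(0,1)$ and $r_0>0$. There are
$r,R,C_*,\tau$ depending only on $(b,f,r_0)$, a degree $m$ depending only on $(M,\eta,d)$, and
constants $C,\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and \emph{all} $T>0$.
\begin{enumerate}
\item[(i)] For all $t\in[0,T]$ and $|x|\le r_0$,
\[
|g_\eps(t,x)-\hat g(t,x)|+|\nabla g_\eps(t,x)-\nabla\hat g(t,x)|\le C\eps^M .
\]
\item[(ii)] For all $|x_0|\le r_0$, the control~\eqref{eq:control} satisfies
$\mathrm{RV}(\hat v)\le C\eps^M$.
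\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:apriori}--\ref{app:main}. Each time step has a relative error
that is a high power of $\eps$ (Appendix~\ref{app:step}), but there may be exponentially many steps.
Since~\eqref{eq:uQ} reproduces constants exactly, the error of a step is in fact proportional to the
local oscillation of the weights. Appendix~\ref{app:acc} bounds the accumulated oscillation by the
total variation in time of the sequences $n\mapsto\log w^n_j$. Appendix~\ref{app:var} shows that this
variation is polynomial in $1/\eps$ and $\log T$. As $\log T_*=C_*/\eps$, only a fixed power of $\eps$
is lost, and we recover it by raising $m$.

\begin{remark}[Multiple instantons]
The instantons of the original problem on $[0,T]$ never appear in the construction. We only solve
initial value problems over a short time, on which characteristics do not cross. Competition between
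paths, and hence any shock, is produced by the positive sum~\eqref{eq:Psi}. This gives one answer to
the gluing problem raised in~\cite[Remark~3]{FG}.
\end{remark}

\begin{remark}[Number of weights]\label{rem:N}
The $u_j$ and $Q$ do not depend on $T$, and they depend on $f$ only through $R$ and $\tau$. For a
linear representation with a basis shared by all observables in a bounded family, the exponent $d/2$
cannot be lowered, even at $t=T$. Indeed, suppose that a vector space of functions on the unit ball
contains, for each $|y|\le1$, a function $\Psi_y$ within a factor $2$ of $e^{-|x-y|^2/\eps}$. Let $x$
and $y$ range over the points of $K\sqrt\eps\,\Z^d$ in the ball, with $K=K(d)$ large. The matrix
$(\Psi_y(x))$ is strictly diagonally dominant, so the space has dimension at least $c\,\eps^{-d/2}$.
\end{remark}

\subsection{A uniform formula for the free energy}\label{sec:Z}

The dynamics has a unique invariant law $\pi_\eps$, and $Z_\eps(T)$ converges as $T\to\infty$ to
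$Z_\eps(\infty)=\eps\log\int e^{f/\eps}d\pi_\eps$ (Lemma~\ref{lem:apriori}). Taking $t=0$ in
Theorem~\ref{th:main} gives the following formula.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, write $\min(T,T_*)=n\tau+s$ with $0\le s<\tau$. Then
\begin{equation}\label{eq:Z}
Z_\eps(T)=\eps\log\sum_{j=1}^N(Q^nw^0)_j\,u_j(s,x_0)+\OO(\eps^M),
\end{equation}
uniformly in $T\in(0,\infty]$ and $|x_0|\le r_0$.
\end{corollary}

By repeated squaring, $Q^n$ is obtained from $\OO(1/\eps)$ products of nonnegative $N\times N$
matrices, whatever the horizon. No sampling is involved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:appl}

We revisit analytically the two nonlinear test cases of~\cite{FG}. In both, $f$ is linear.

\subsection{A nonequilibrium process in the plane}

The drift $b(x)=(x_2^3-x_1^3,\,-x_1^3-x_2^3)$ is not a gradient, and its only rest point is degenerate.
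Since $x_1^4+x_2^4\ge|x|^4/2$ and $|x_1x_2(x_2^2-x_1^2)|\le|x|^4/4$, we have $x\cdot b(x)\le-|x|^4/4$.
Assumption~\ref{as} therefore holds. Theorem~\ref{th:main} and Corollary~\ref{cor} apply for all
horizons, with no need to locate the instantons or to check that they are unique.

\subsection{The double well}

Let $d=1$, $b=-V'$ with $V(x)=(x^2-1)^2/4$, $f(x)=x$ and $x_0=-1$. Assumption~\ref{as} holds again.
Here the limits $\eps\to0$ and $T\to\infty$ do not commute, which has the following consequence.

\begin{proposition}\label{prop:dw}
For the double well, for any integer $q\ge0$ and any real functions $c_0,\dots,c_q$ on $(0,\infty)$,
\[
\liminf_{\eps\to0}\ \sup_{T>0}\Big|Z_\eps(T)-\sum_{k=0}^qc_k(T)\,\eps^k\Big|\ge\frac14 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:dw}. The proposition covers the free energy given by~\eqref{eq:FG}
and all its higher order versions along a single instanton. The uniform error of~\eqref{eq:Z} in the
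same example is $\OO(\eps^M)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:disc}

Under Assumption~\ref{as}, glued instanton polynomials describe the optimal control and the free energy
to all orders in the temperature, uniformly in the horizon, and they give a sampler whose relative
variance is just as small.

This generality has a cost. The single expansion of~\cite{FG} is affordable in high dimension, whereas
our number of weights grows exponentially with $d$. By Remark~\ref{rem:N}, a substantially smaller
linear representation would have to be adapted to the observable or to the starting point. Discarding
weights far from the dominant paths is a natural attempt, but we have no variance bound for it. We have
not optimized $m$, $C$ or $\eps_0$, and we report no numerical experiments. The statements assume that
all differential equations, including the tilted dynamics, are solved exactly, and simulating one
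trajectory still takes a time proportional to $T$. Finally, the proof uses ellipticity and the
conservation of constants, so degenerate noise and time-integrated observables are not covered.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A priori bounds and choice of the parameters}\label{app:apriori}

\begin{lemma}\label{lem:apriori}
There are $c,C_*>0$, and for each $r>0$ a constant $C_r>0$, such that for $\eps$ small, $|x|\le r$,
$t\ge0$ and $R>0$,
\begin{equation}\label{eq:tails}
\begin{gathered}
\E_x\,e^{6|f(X_t)|/\eps}\le e^{C_r/\eps},\qquad \PP_x(|X_t|\ge R)\le e^{(C_r-cR^2)/\eps},\\
\PP_x\Big(\sup_{t'\le t}|X_{t'}|\ge R\Big)\le(1+t)\,e^{(C_r-cR^2)/\eps}.
\end{gathered}
\end{equation}
In particular $e^{-C_r/\eps}\le\psi(t,x)\le e^{C_r/\eps}$. There is a unique invariant law $\pi_\eps$,
we have $\psi(t,x)\to\int e^{f/\eps}d\pi_\eps$ as $t\to\infty$, and
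\begin{equation}\label{eq:mix}
|\psi(t,x)/\psi(t',x')-1|\le e^{-1/\eps}\qquad\text{for }t,t'\ge T_*=e^{C_*/\eps},\quad|x|,|x'|\le r.
\end{equation}
\end{lemma}

\begin{proof}
Let $W_0=x\cdot Jx$ and $W=e^{\beta W_0/\eps}$. For a small fixed $\beta>0$ and $\eps\le1$,
\[
\LL W\le\eps^{-1}(C-c|x|^2)\,W\le-W+e^{C/\eps}.
\]
Hence $X$ does not explode, $P_tW\le W+e^{C/\eps}$, and the expectation of $W$ at any stopping time
bounded by $t$ is at most $W(x)+te^{C/\eps}$. Markov's inequality and $6|f|\le\beta W_0+C$
give~\eqref{eq:tails}. The bounds on $\psi$ follow by Jensen's inequality.

We use Harris' theorem in the following form~\cite[Theorems~1.2 and~1.3]{HM}. Suppose that a Markov
kernel $\mathcal P$ satisfies $\mathcal PW_0\le\gamma W_0+K$ with $\gamma<1$, and that
$\mathcal P(x,\cdot)\ge\alpha\nu$ on $\{W_0\le3K/(1-\gamma)\}$ for a probability $\nu$. Then $\mathcal P$
has a unique invariant law, and it contracts the distance $\int(1+\frac{\alpha}{2K}W_0)\,d|\mu-\mu'|$
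between probabilities by a factor $1-c(\gamma)\alpha$, where $c(\gamma)>0$.

Take $\mathcal P=P_1$. Since $\LL W_0\le C-cW_0$, the constants $\gamma$ and $K$ do not depend on
$\eps$. In the variables $(t/\eps,x/\eps)$ the generator becomes $b\cdot\nabla+\frac12\Delta$, with a
drift that is bounded uniformly in $\eps$ over any fixed ball of the original space. Chaining the
parabolic Harnack inequality~\cite{Li} over $\OO(1/\eps)$ cylinders of fixed size gives
$P_1\varphi(x)\ge e^{-C_0/\eps}P_{1/2}\varphi(0)$ for bounded $\varphi\ge0$ and $x$ in the above
sublevel set. We may thus take $\alpha=e^{-C_0/\eps}$. With $C_*=C_0+2$ and $\eps$ small, the total
variation distance between $P_t(x,\cdot)$ and $\pi_\eps$ is at most $\exp(-e^{1/\eps})$ for $t\ge T_*$
and $|x|\le r$, and it tends to $0$ as $t\to\infty$. The Cauchy--Schwarz inequality, the moment bound
in~\eqref{eq:tails} and the lower bound on $\psi$ give the remaining claims.
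\end{proof}

Set $F=1+\sup|\bar f|$, and note that $F=\mathrm o(R^2)$. We choose successively $r\ge r_0+2$, $R>r$
and $\tau\le\tau_0$, with $\tau_0$ from Lemma~\ref{lem:wkb}, such that
\begin{equation}\label{eq:param}
cr^2\ge6C_{r_0}+2,\qquad cR^2\ge C_*+8C_r+8F+3,\qquad \frac1{200\tau}\ge C_*+2F+2 .
\end{equation}

\smallskip\noindent\emph{Conventions.}
From now on $m$ is large and $\eps$ is small, in this order. Constants $C$ may depend on all parameters,
but not on $\eps$ or $T$. The letter $\delta$ denotes a bound $C\eps^\nu$ whose exponent depends only on
$(m,\eta,d)$ and \emph{tends to infinity with $m$}. It changes finitely many times in the proof. In
particular, it absorbs $e^{-1/\eps}$ and any factor $\eps^{-a}$ with $a=a(\eta,d)$, such as $N$. We put
\[
\varsigma=e^{-1/(200\tau\eps)},
\]
and write $\alpha\simeq\beta$ for nonnegative functions with $|\alpha-\beta|\le\delta\beta+C\varsigma$.
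This relation is symmetric and transitive, up to a change of $\delta$ and $C$. The norm $\|\cdot\|$ is
the supremum norm or the induced operator norm. On $\TT$, the diffusion $\bar X$ with drift $\bar b$ has
generator $\bar\LL$ and semigroup $\bar P_s$. We write $\bar\psi(s)=\bar P_se^{\bar f/\eps}$ and
$H_s=e^{s\eps\Delta/2}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates over one time step}\label{app:step}

In the proof we continue the second stage of~\eqref{eq:stages} up to $s=5\tau/2$.

\begin{lemma}\label{lem:wkb}
There is $\tau_0>0$, depending only on $\bar b$ and $\bar f$, such that the following holds for
$\tau\le\tau_0$.
\begin{enumerate}
\item[(a)] On $\{s\le5\tau/2,\ |x-y|\le4\}$ there is a function $G=\sum_{k=0}^{m/2}\eps^kG_k$, continuous
in $s$ and smooth on each stage, that solves~\eqref{eq:HJB} with the data~\eqref{eq:stages} up to a
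residual $\OO(\eps^{m/2+1})$. Moreover $\nabla^2G_0\le-I/(3\tau)$, and $G_0$ and $\nabla G_0$ vanish at a
point $x=z_s(y)$ that satisfies $|z_s(y)-y|\le1/4$ and $|z_s(y)-z_s(y')|\ge|y-y'|/2$.
\item[(b)] The function $\widehat G$ is well defined. On each stage, $\widehat G-G$ and its derivatives of
order at most two in $(s,x)$ are $\OO(\delta)$.
\item[(c)] On $[0,\tau]\times\TT$ there is a smooth approximate solution $G^f$ of the same form, with the
same order of residual, for $(b,\kappa,\varphi)=(0,-1,\bar f)$. It satisfies $|G^f_0|\le F-1/2$,
$|\nabla^2G_0^f|\le1/(2\tau)$ and $w_j^0=e^{G^f(\tau,y_j)/\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the time $s/\tau$, and with $\vartheta=\tau\theta$, the system~\eqref{eq:inst} reads
\[
\phi'=-\tau b(\phi)-\kappa\vartheta,\qquad\vartheta'=\tau(\nabla b)^{\mathrm T}\vartheta,\qquad
\phi_0=z,\quad\vartheta_0=y-z .
\]
As $\tau\to0$, its solution converges in $C^1$ with respect to $(z,y)$, uniformly on $|z-y|\le10$, to
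\[
\vartheta=y-z,\qquad\phi=y+\alpha(z-y),\qquad\alpha=2-|1-s/\tau|\in[1/2,2].
\]
For small $\tau$, the map $z\mapsto\phi_s$ is therefore a diffeomorphism of the ball $|z-y|\le10$ onto a
set containing the ball $|x-y|\le4$. The method of characteristics gives a smooth solution $G_0$ of the
noiseless equation on the union of these curves, with $\nabla G_0(s,\phi_s,y)=\theta_s$. The Hessian
bound holds because $\tau\nabla^2G_0=\partial_z\vartheta\,(\partial_z\phi)^{-1}\to-I/\alpha$. On the
characteristic with $z=y$ we have $\theta\equiv0$ and $G_0\equiv0$. Its position $z_s(y)$ is the image of
$y$ by the flow of $-\bar b$ at time $\min(s,\tau)$, which gives the bounds on $z_s$. For $k\ge1$, define
$G_k$ by integrating
\[
\frac d{ds}G_k(s,\phi_s,y)=\frac\kappa2\Big(\Delta G_{k-1}+\sum_{0<l<k}\nabla G_l\cdot\nabla G_{k-l}\Big),
\qquad G_k(0,\cdot,\cdot)=0 .
\]
The residual in~\eqref{eq:HJB} is then divisible by $\eps^{m/2+1}$.

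(b) The function $G(s,\phi_s+\xi,y+\zeta)$ satisfies~\eqref{eq:poly} without the projection, up to that
residual. The factors $b(\phi_s+\xi)-b(\phi_s)$ and $\nabla G-\theta_s$ have no term of degree zero, and
$\eps\Delta_\xi$ preserves the degree. So monomials of $G$ of degree larger than $m$ only produce terms
of degree larger than $m$. Hence $\Pi_mG(s,\phi_s+\xi,y+\zeta)$ solves~\eqref{eq:poly}, and it equals $p$
by uniqueness.

For small $\tau$, the map $(z,y)\mapsto(\phi_s,y)$ is bi-Lipschitz, and its Lipschitz constant is less
than $10$. At each point with $|x-y|\le3$, at least one $\chi_\iota$ therefore equals $1$, and a bounded
number of them are nonzero. So the derivatives of order $l$ of $\chi_\iota/\sum\chi_{\iota'}$ are
$\OO(\lambda^{-l})$. Since $\eps\le\lambda^2$, Taylor's formula shows that the derivatives of order
$l\le2$ of $G-p^\iota$ are $\OO(\lambda^{m+1-l})$ on the support of $\chi_\iota$. Thus
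$\widehat G-G=\OO(\lambda^{m-1})$ in $C^2$.

(c) For small $\tau$ and $s\le\tau$, the map $z\mapsto\phi_s=z+s\nabla\bar f(z)$ is a diffeomorphism of
$\TT$. We have $G^f_0(s,\phi_s)=\bar f(z)+\frac s2|\nabla\bar f(z)|^2$, and $\nabla^2G^f_0$ stays bounded
as $\tau\to0$. The rest follows as in (a) and (b).
\end{proof}

By (c), and since $Q$ is stochastic, all the $w^n_j$ and all values of $\Psi$ lie in
$[e^{-F/\eps},e^{F/\eps}]$. For $w\in\R^N$, write $U_sw=\sum_jw_ju_j(s,\cdot)$ and $U=U_0$.

\begin{lemma}\label{lem:step}
For $0\le s\le s'\le\tau$, and for every derivative $\partial^k$ of order $k\le2$ in $(s,x)$,
\begin{gather}
|(\partial_s-\bar\LL)u_j|\le\delta u_j+C\varsigma,\qquad|\partial^ku_j|\le C\eps^{-k}u_j+C\varsigma,\qquad
\bar P_{s'-s}u_j(s)\simeq u_j(s'),\label{eq:P1}\\
u_j(\tau)\simeq\sum_iu_i(0)Q_{ij},\qquad Uw^0=(1+\OO(\delta))\,e^{\bar f/\eps}.\label{eq:P2}
\end{gather}
If $y_i$ and $y_{i'}$ are neighbors in the grid, then
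\begin{equation}\label{eq:overlap}
\sum_j\min(Q_{ij},Q_{i'j})\ge1/2 .
\end{equation}
Finally, with $n_0=\lceil N^{12}\eps^{-6d-2}\rceil+1$,
\begin{equation}\label{eq:aper}
\|Q^{n_0+1}-Q^{n_0}\|\le1/N .
\end{equation}
\end{lemma}

\begin{proof}
For $s\le5\tau/2$, introduce the unnormalized functions
\[
\gamma_j(s,x)=h^d(2\pi\tau\eps)^{-d/2}\chi(x-y_j)\,e^{G(s,x,y_j)/\eps},\qquad
\Gamma_sw=\sum_jw_j\gamma_j(s,\cdot).
\]

\emph{Step 1: propagation.} Lemma~\ref{lem:wkb}(a) gives
\begin{equation}\label{eq:gauss}
G_0\le-\frac{|x-z_s(y)|^2}{6\tau},\qquad\text{and hence}\qquad
G_0\le-\frac1{96\tau}\quad\text{if }|x-y|\ge\frac12 .
\end{equation}
It also gives $|\nabla G|\le C(|x-z_s(y)|+\eps)$. The points $z_s(y_j)$ are $h/2$-separated and
$h\le\sqrt\eps$, so
\begin{equation}\label{eq:sums}
\sum_j\gamma_j\le C,\qquad\sum_j|\nabla\gamma_j|\le C\eps^{-1/2}.
\end{equation}
Where $|x-y_j|\ge1$, the function $\gamma_j$ and its derivatives of order at most three are at most
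$\varsigma$, by~\eqref{eq:gauss}. Elsewhere the cutoff equals $1$. Consequently
$|\partial^k\gamma_j|\le C\eps^{-k}\gamma_j+\varsigma$ for $k\le3$. In the same way,
$(\partial_s-\bar\LL)\gamma_j$ on the first stage and $(\partial_s+\frac\eps2\Delta)\gamma_j$ on the second
are bounded in absolute value by $\delta\gamma_j+C\varsigma$. Gronwall's lemma, applied to
$t\mapsto\bar P_{s'-t}\gamma_j(t)$ and to $t\mapsto H_{t-s}\gamma_j(t)$, yields
\begin{equation}\label{eq:duh}
\bar P_{s'-s}\gamma_j(s)\simeq\gamma_j(s')\quad(s\le s'\le\tau),\qquad
H_{s'-s}\gamma_j(s')\simeq\gamma_j(s)\quad(\tau\le s\le s').
\end{equation}
Likewise $H_\tau e^{G^f(\tau)/\eps}\simeq e^{\bar f/\eps}$. Only the forward heat semigroup is used here.

\emph{Step 2: quadrature.} We claim that
\begin{equation}\label{eq:quad}
H_\tau\varphi\simeq\sum_i\varphi(y_i)\,\gamma_i(0)\qquad\text{for }\varphi=\gamma_j(2\tau),\quad
\varphi=e^{G^f(\tau)/\eps}\quad\text{and}\quad\varphi=1 .
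\end{equation}
Fix $x$ and work in $\R^d$. The right side equals $h^d\sum_{z\in h\Z^d}\mathcal I(z)$, where
\[
\mathcal I(z)=(2\pi\tau\eps)^{-d/2}\chi(x-z)\,e^{-|x-z|^2/(2\tau\eps)}\varphi(z).
\]
By~\eqref{eq:param}, the left side differs from $\int\mathcal I$ by at most $\varsigma$. Up to a factor
independent of $z$, we have $\mathcal I=a\,e^{\Phi/\eps}$. The amplitude $a$ contains the cutoffs, and each
of its derivatives is bounded uniformly in $\eps$. The phase $\Phi(z)$ is the sum of $-|x-z|^2/(2\tau)$ and
of $G_0(2\tau,z,y_j)$, $G_0^f(\tau,z)$ or $0$, respectively. It satisfies
$-CI\le\nabla^2\Phi\le-I/(2\tau)$ on the convex set defined by $|z-x|\le2$ and, in the first case,
$|z-y_j|\le2$. This set contains the support of $a$. If it is not empty, let $z_*$ maximize $\Phi$ on it.

Suppose that $|z_*-x|\ge1/2$, or that $|z_*-y_j|\ge1/2$ in the first case. Then $\Phi(z_*)\le-1/(96\tau)$
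by~\eqref{eq:gauss} and~\eqref{eq:param}, and both the sum and the integral are at most $\varsigma$.
Otherwise $z_*$ is a critical point, and $a$ is bounded below on the ball of radius $1/2$ around it. Since
\[
|\partial^\alpha(a\,e^{\Phi/\eps})|\le C\eps^{-|\alpha|/2}\big(1+|z-z_*|/\sqrt\eps\big)^{|\alpha|}e^{\Phi/\eps},
\]
the Hessian bounds give $\int|\partial^\alpha\mathcal I|\le C\eps^{-|\alpha|/2}\int\mathcal I$. By Poisson
summation, for $q>d$,
\[
\Big|h^d\sum_{z\in h\Z^d}\mathcal I(z)-\int\mathcal I\Big|
\le Ch^q\sum_{|\alpha|=q}\int|\partial^\alpha\mathcal I|\le C\eps^{q\eta/d}\int\mathcal I .
\]
Taking $q=m+d$ proves~\eqref{eq:quad}.

\emph{Step 3: stability of the backward stage.} If $\|w\|\le2$ and $c\in\{0,1\}$, then
\begin{equation}\label{eq:deconv}
\|\Gamma_{2\tau}w-c\|\le C\eps^{-d/2}\big(\|\Gamma_\tau w-c\|+\delta\big)^{1/6}.
\end{equation}
Indeed, $\varphi=\Gamma_{5\tau/2}w-c$ is bounded by~\eqref{eq:sums}. By~\eqref{eq:duh}, we have
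$H_{\tau/2}\varphi=\Gamma_{2\tau}w-c+\OO(\delta)$ and $H_{3\tau/2}\varphi=\Gamma_\tau w-c+\OO(\delta)$.
Let $\beta=\|H_{3\tau/2}\varphi\|$, and let $\mu_k=\exp(-\pi^2\tau\eps|k|^2/\ell^2)$ be the Fourier
multiplier of $H_{\tau/2}$. The Fourier coefficients of $\varphi$ satisfy
$|\hat\varphi_k|\le\min(C,\beta\mu_k^{-3})\le C\beta^{1/6}\mu_k^{-1/2}$. Hence
$\|H_{\tau/2}\varphi\|\le C\beta^{1/6}\sum_k\mu_k^{1/2}\le C\eps^{-d/2}\beta^{1/6}$.

\emph{Step 4: normalization.} By~\eqref{eq:quad} with $\varphi=1$ and by~\eqref{eq:duh}, we have
$\Gamma_s\mathbf 1=1+\OO(\delta)$ for $s\le\tau$. The third derivatives of $\Gamma_s\mathbf 1$ are
$\OO(\eps^{-3})$, so by interpolation this estimate holds in $C^2([0,\tau]\times\TT)$.
By~\eqref{eq:deconv}, we also have $\Gamma_{2\tau}\mathbf 1=1+\OO(\delta)$. Together with
Lemma~\ref{lem:wkb}(b), this shows that $u_j=(1+\OO(\delta))\gamma_j$ for $s\le\tau$ and for $s=2\tau$.
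For $s\le\tau$ the factor is controlled in $C^2$.

Now~\eqref{eq:P1} follows from Step 1. The first part of~\eqref{eq:P2} follows from
\[
\gamma_j(\tau)\simeq H_\tau\gamma_j(2\tau)\simeq\sum_i\gamma_i(0)\,\gamma_j(2\tau,y_i).
\]
The second part is obtained in the same way from $G^f$, since $\varsigma\le e^{-1/\eps}e^{\bar f/\eps}$.
For neighbors, \eqref{eq:sums} gives $\sum_j|Q_{ij}-Q_{i'j}|\le\delta+Ch\eps^{-1/2}\le1$, which
is~\eqref{eq:overlap}.

\emph{Step 5: proof of~\eqref{eq:aper}.} We first show, by the semigroup interpolation of Bakry and
\'Emery, that
\begin{equation}\label{eq:timereg}
\|\bar\LL\bar P_t\varphi\|\le C(\eps t)^{-1/2}\qquad\text{for }t\ge\tau\text{ and smooth }\varphi
\text{ with }\|\varphi\|\le1 .
\end{equation}
Fix $x$, and set $\varphi_s=\bar P_{t-s}\varphi$ and $\Theta(s)=\bar P_s|\nabla\varphi_s|^2(x)$. Then
\[
\frac d{ds}\bar P_s(\varphi_s^2)(x)=\eps\,\Theta(s),\qquad
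\Theta'(s)\ge\eps\,\bar P_s|\nabla^2\varphi_s|^2(x)-C\Theta(s).
\]
The first identity gives $\int_0^t\Theta\le1/\eps$, so $\Theta(t')\le2/(\eps t)$ for some
$t'\in[t/2,t]$. The second then gives $\eps\int_0^{t'}\bar P_s|\nabla^2\varphi_s|^2(x)\,ds\le C/\eps$.
Since $\bar\LL\bar P_t\varphi=\bar P_s\bar\LL\varphi_s$, Jensen's inequality yields
\[
t'\,|\bar\LL\bar P_t\varphi(x)|^2\le C\int_0^{t'}\bar P_s\big(|\nabla\varphi_s|^2
+\eps^2|\nabla^2\varphi_s|^2\big)(x)\,ds\le C/\eps ,
\]
which proves~\eqref{eq:timereg}.

The operators $\Gamma_\tau$, $\bar P_\tau U$ and $UQ$ differ by $\OO(\delta)$ in norm. Hence
$\|\Gamma_\tau Q^n-\bar P_{(n+1)\tau}U\|\le(n+1)\delta$, and~\eqref{eq:timereg} gives
$\|\Gamma_\tau(Q^{n+1}-Q^n)\|\le C(\eps n)^{-1/2}+n\delta$ for $n\ge1$. We also have
$(Qw)_i=\Gamma_{2\tau}w(y_i)+\OO(\delta)\|w\|$. By~\eqref{eq:deconv},
\[
\|Q^{n+2}-Q^{n+1}\|\le C\eps^{-d/2}\big((\eps n)^{-1/2}+n\delta\big)^{1/6}.
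\]
For $n=n_0-1$, the right side is at most $C\eps^{1/12}/N+\delta\le1/N$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Variation in time of the weights}\label{app:var}

The next lemma assumes neither reversibility nor a spectral gap.

\begin{lemma}\label{lem:var}
Let $Q$ be a stochastic matrix of size $N\ge2$ that satisfies~\eqref{eq:aper} for some $n_0\ge1$. Let
$w\in[1,e^L]^N$ with $L\ge1$. There is an absolute constant $C$ such that, for all $j$ and all $n\ge2$,
\[
\sum_{k<n}\Big|\log\frac{(Q^{k+1}w)_j}{(Q^kw)_j}\Big|\le C\,n_0^2N^4\,(L+\log n)^3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the resolvent.} Put $K=10n_0N^2$. We show that
\begin{equation}\label{eq:res}
\|(e^{\mathrm i\omega}-Q)^{-1}\|\le K/|\omega|\qquad\text{for }0<|\omega|\le\pi .
\end{equation}
Let $v\in\mathbb C^N$ with $\|v\|=1$, and let $\beta=\|(e^{\mathrm i\omega}-Q)v\|$. Then
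$\|Q^kv-e^{\mathrm ik\omega}v\|\le k\beta$ for all $k\ge0$. If $|\omega|\ge\pi/N$, then
\[
\frac{2|\omega|}\pi\le|e^{\mathrm i\omega}-1|\le\frac1N+(2n_0+1)\beta\le\frac{|\omega|}\pi+3n_0\beta ,
\]
so $\beta\ge|\omega|/K$.

Suppose now that $|\omega|<\pi/N$. The arguments of the entries of $v$ leave a gap of length at least
$2\pi/N$. After multiplying $v$ by a phase, we thus have $\operatorname{Re}v_j\le\cos(\pi/N)$ for all $j$.
The entries of $Q^kv$ are averages of the $v_j$, so they obey the same bound. Choose $j$ with $|v_j|=1$.
There is $0\le k\le3\pi/|\omega|$ such that the argument of $e^{\mathrm ik\omega}v_j$ is at most
$\pi/(2N)$ in absolute value. Therefore
\[
k\beta\ge\cos\frac\pi{2N}-\cos\frac\pi N\ge\frac1{N^2},
\]
and again $\beta\ge|\omega|/K$. This proves~\eqref{eq:res}.

\emph{Step 2: differences of powers.} By~\eqref{eq:res} and a Neumann series,
$\|(z-Q)^{-1}\|\le2K/|\omega|$ when $z=te^{\mathrm i\omega}$ and $1-|\omega|/(2K)\le t\le1$. The eigenvalue
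$1$ is semisimple, because the powers of $Q$ are bounded. So $(1-z)(z-Q)^{-1}$ is holomorphic on and
outside the closed curve $z(\omega)=(1-|\omega|/(2K))e^{\mathrm i\omega}$, $|\omega|\le\pi$. On this curve
$|1-z|\le2|\omega|$ and $|z'(\omega)|\le2$. Cauchy's formula gives, for $k\ge1$,
\[
\|Q^k(I-Q)\|\le\frac1{2\pi}\int_{-\pi}^\pi8K\,e^{-k|\omega|/(2K)}\,d\omega\le\frac{K'}k,\qquad K'=6K^2 .
\]

\emph{Step 3: polynomial approximation.} Let $q=\lceil L+\log n\rceil$. For $k\ge q$, we split $Q^k$ into
$q$ factors and apply Step 2 to each, which gives $\|Q^k(I-Q)^q\|\le(2K'q/k)^q$. Newton's forward
difference formula reads
\[
Q^{k+l}=\sum_{i<q}\binom li(Q-I)^iQ^k+\sum_{i=0}^{l-q}\binom{l-1-i}{q-1}Q^i(Q-I)^qQ^k .
\]
The coefficients in the last sum add up to $\binom lq\le(el/q)^q$. For $0\le l\le k/(20K')$, this sum
therefore has norm at most $(e/10)^q\le e^{-q}$. On such a block, the sequence $l\mapsto(Q^{k+l}w)_j$ is
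within $e^{L-q}\le1/n$ of a real polynomial of degree less than $q$.

Let $\Lambda(t)$ be the logarithm of the projection of $t$ onto $[1,e^L]$. This function is nondecreasing
and $1$-Lipschitz, with values in $[0,L]$. The polynomial has at most $q$ intervals of monotonicity, so its
composition with $\Lambda$ has total variation at most $qL$. Hence the variation of $\log(Q^{k+l}w)_j$ over
the part of the block with $k+l\le n$ is at most $qL+2$.

Set $k_0=\max(q,40K')$. The indices between $k_0$ and $n$ are covered by at most $CK'\log n$ consecutive
blocks, and each of the first $k_0$ terms of the sum is at most $L$. The total is at most
$k_0L+CK'(qL+2)\log n$, which proves the lemma.
\end{proof}

We apply the lemma to $e^{F/\eps}w^0$, with $L=2F/\eps$ and $n=n_*=\lceil T_*/\tau\rceil$. This gives
\begin{equation}\label{eq:V}
\mathcal V:=\sum_{k<n_*}a_k\le C\,n_0^2N^5\eps^{-3},\qquad\text{where}\quad
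a_k=\sum_{l=1}^N\Big|\log\frac{w_l^{k+1}}{w_l^k}\Big| .
\end{equation}
The right side is bounded by a negative power of $\eps$ that does not depend on $m$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Accumulation of the errors}\label{app:acc}

For $w\in\R^N$, define the local oscillation and the defect over one step by
\[
\osc(w)_i=\sum_jQ_{ij}\,|w_j-(Qw)_i|,\qquad
\mathcal R(w)=\int_0^\tau\bar P_{\tau-s}\big|(\partial_s-\bar\LL)U_sw\big|\,ds+|U_\tau w-UQw| .
\]

\begin{lemma}\label{lem:defect}
For all $w\in\R^N$, we have pointwise on $\TT$
\[
|\bar P_\tau Uw-UQw|\le\mathcal R(w)\le\delta\,U\!\osc(w)+CN\varsigma\|w\| .
\]
\end{lemma}

\begin{proof}
The first inequality is Duhamel's formula. Since $U_s\mathbf 1=1$ and $Q\mathbf 1=\mathbf 1$, we have
$\mathcal R(w)=\mathcal R(w-c)$ for every constant $c$. If $|c|\le\|w\|$, then~\eqref{eq:P1}
and~\eqref{eq:P2} give
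\begin{equation}\label{eq:wc}
\mathcal R(w)\le\delta\,UQ|w-c|+CN\varsigma\|w\|
\le\delta\,U\!\osc(w)+\delta\,U|Qw-c|+CN\varsigma\|w\| .
\end{equation}
Fix $x$, let $y_{i_0}$ be a grid point nearest to $x$, and take $c=(Qw)_{i_0}$. For neighbors $y_i$ and
$y_{i'}$, the bound~\eqref{eq:overlap} implies
\[
|(Qw)_i-(Qw)_{i'}|\le2\osc(w)_i+2\osc(w)_{i'} .
\]
Let $i$ satisfy $u_i(0,x)>0$, and join $y_{i_0}$ to $y_i$ by a shortest lattice path. Each node $y_k$ of
this path is, in each coordinate, at least as close to $x$ as $y_i$ is. We have
$\widehat G(0,x,y)=-|x-y|^2/(2\tau)$ exactly, and $\chi$ is radially nonincreasing. Thus
$u_k(0,x)\ge u_i(0,x)$. Summing along the path gives
$u_i(0,x)\,|(Qw)_i-c|\le4\,U\!\osc(w)(x)$. Hence $U|Qw-c|(x)\le4N\,U\!\osc(w)(x)$, and we conclude
by~\eqref{eq:wc}.
\end{proof}

The function $\Psi$ jumps at the times $k\tau$. With the convention $\Psi(0^-)=e^{\bar f/\eps}$, its total
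defect up to time $s$ is
\[
\mathcal D(s)=\int_0^s\bar P_{s-t}\big|(\partial_t-\bar\LL)\Psi(t)\big|\,dt
+\sum_{0\le k\le s/\tau}\bar P_{s-k\tau}\big|\Psi(k\tau)-\Psi(k\tau^-)\big| .
\]

\begin{proposition}\label{prop:acc}
For $0\le s\le T_*$, we have $|\Psi(s)-\bar\psi(s)|\le\mathcal D(s)\le\delta\,\bar\psi(s)$ on $\TT$.
\end{proposition}

\begin{proof}
The first inequality is again Duhamel's formula. Write $\bar P=\bar P_\tau$ and $\psi_n=\bar\psi(n\tau)$,
and for $n\le n_*$ set
\[
S_n=\sum_{k<n}\bar P^{\,n-1-k}\,U\!\osc(w^k).
\]
We shall apply Lemma~\ref{lem:defect} to vectors of norm at most $Ne^{F/\eps}$. Its additive term is then at
most $\varsigma'=CN^2\varsigma e^{F/\eps}$. By~\eqref{eq:param}, we have
$n_*\varsigma'\le e^{-(F+1)/\eps}\le e^{-1/\eps}\bar\psi$. Iterating the lemma from~\eqref{eq:P2} gives
$Uw^k\le3\psi_k+\delta S_k$. Since $\bar P^{\,n-k}S_k\le S_n$, it follows that
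\begin{equation}\label{eq:boot}
\bar P^{\,n-k}Uw^k\le3\psi_n+\delta S_n\qquad\text{for }k\le n .
\end{equation}

To bound $S_n$, we use a concave function with a kink at each current weight:
\[
\Lambda_k(t)=\sum_{l=1}^N\min(t,w^k_l),\qquad\widetilde w^k_i=\Lambda_k(w^k_i).
\]
The function $\Lambda_k$ is $N$-Lipschitz, so $0\le\widetilde w^k\le Nw^k$ and
$\osc(\widetilde w^k)\le2N\osc(w^k)$. Next,
\[
\widetilde w_i^{k+1}-\sum_jQ_{ij}\Lambda_{k+1}(w_j^k)
=\sum_l\Big[\min(w_i^{k+1},w_l^{k+1})-\sum_jQ_{ij}\min(w_j^k,w_l^{k+1})\Big].
\]
Each bracket is nonnegative by Jensen's inequality. The bracket with $l=i$ equals
$\sum_jQ_{ij}(w_i^{k+1}-w_j^k)_+=\frac12\osc(w^k)_i$. For positive numbers we also have
$|\min(t,\alpha)-\min(t,\beta)|\le t\,|\log(\alpha/\beta)|$, whence
$\Lambda_{k+1}(t)\ge\Lambda_k(t)-a_kt$. Together these facts give
\[
\tfrac12\osc(w^k)\le\widetilde w^{k+1}-Q\widetilde w^k+a_kw^{k+1}.
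\]
Apply $U$ to this inequality. By Lemma~\ref{lem:defect},
$UQ\widetilde w^k\ge\bar PU\widetilde w^k-2N\delta\,U\!\osc(w^k)-\varsigma'$. For $m$ large we have
$2N\delta\le1/4$, and so
\[
\tfrac14U\!\osc(w^k)\le U\widetilde w^{k+1}-\bar PU\widetilde w^k+a_kUw^{k+1}+\varsigma' .
\]
Now apply $\bar P^{\,n-1-k}$ and sum over $k<n$. The first two terms on the right telescope to at most
$U\widetilde w^n\le NUw^n$. By~\eqref{eq:boot},
\[
\tfrac14S_n\le(N+\mathcal V)(3\psi_n+\delta S_n)+\psi_n .
\]
By~\eqref{eq:V}, we have $(N+\mathcal V)\delta\le1/8$ for $m$ large. Hence
$S_n\le32(N+\mathcal V)\psi_n$, and
\[
\mathcal D(n\tau)=\bar P^{\,n}\big|Uw^0-e^{\bar f/\eps}\big|+\sum_{k<n}\bar P^{\,n-1-k}\mathcal R(w^k)
\le\delta\psi_n+\delta S_n+n\varsigma'\le\delta\psi_n .
\]
Finally, let $s=n\tau+s'$ with $0<s'<\tau$. By~\eqref{eq:P1}, the incomplete last step contributes at most
$\delta\Psi(s)+C\varsigma'$. Thus
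$\mathcal D(s)\le\delta\bar\psi(s)+\delta\big(\bar\psi(s)+\mathcal D(s)\big)$, which gives the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

It suffices to prove both bounds with $\delta$ in place of $C\eps^M$, and then to take $m$ large. Start $X$
and $\bar X$ from the same point $x$, with $|x|\le r$, and drive them with the same Brownian motion. They
agree up to the exit time $\rho$ from the ball of radius $R$. By~\eqref{eq:tails} and~\eqref{eq:param},
\begin{equation}\label{eq:exit}
\PP_x(\rho\le T_*)\le2e^{-(7C_r+8F+3)/\eps}.
\end{equation}

\smallskip\noindent\emph{The value function.}
For $s\le T_*$, the Cauchy--Schwarz inequality gives
\[
|\psi(s,x)-\bar\psi(s,x)|\le e^{F/\eps}\PP_x(\rho\le T_*)+e^{C_r/(2\eps)}\PP_x(\rho\le T_*)^{1/2}
\le Ce^{-1/\eps}\psi(s,x).
\]
Combining this with Proposition~\ref{prop:acc}, and with~\eqref{eq:mix} when $s>T_*$, we obtain
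\begin{equation}\label{eq:C0}
\big|\log\psi(s,x)-\log\Psi(\min(s,T_*),x)\big|\le\delta\qquad\text{for all }s\ge0,\ |x|\le r .
\end{equation}

\smallskip\noindent\emph{Its gradient.}
By~\eqref{eq:P1}, the derivatives of $\log\Psi$ of order $k=1,2$ are $\OO(\eps^{-k})$ between jumps. In
particular $\hat v$ is bounded. The jumps of $\log\Psi$ are $\OO(\delta)$, by Proposition~\ref{prop:acc}.
Let $|x|\le r_0+1$. By~\eqref{eq:C0}, the function $\log\psi$ varies by $\OO(1)$ on the cylinder
\[
\{(s',x'):\ \max(s-\eps,0)\le s'\le s,\ |x'-x|\le\eps\}.
\]
In the variables $(s/\eps,x/\eps)$, the function $\psi$ solves a uniformly parabolic equation whose
coefficients are smooth, uniformly in $\eps$, on this cylinder. In the same variables, each derivative of
the initial datum $e^{f/\eps}$ is bounded there by a constant times that datum. The local Schauder
estimates~\cite{Li}, used up to the initial time when $s\le\eps$, give
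$|\nabla^k\psi(s,x)|\le C\eps^{-k}\psi(s,x)$ for $k=1,2$. So the difference in~\eqref{eq:C0} has a Hessian
of size $\OO(\eps^{-2})$ on $|x|\le r_0+1$. By interpolation, its gradient is $\OO(\sqrt\delta/\eps)$ on
$|x|\le r_0$. This proves (i).

\smallskip\noindent\emph{The variance for $T\le T_*$.}
We allow any starting point with $|x|\le r$. Let $\bar{\mathcal E}_t$ be the Girsanov density, up to time
$t$, of the control $\eps\nabla\log\Psi(T-t,\bar X_t)$. The density of $\hat v$ is then
$\mathcal E=\bar{\mathcal E}_{\min(T,\rho)}$. Define
\[
\mathcal A=\int_0^T\frac{|(\partial_s-\bar\LL)\Psi|}{\Psi}(s,\bar X_{T-s})\,ds
+\sum_{0\le k\le T/\tau}\Big|\log\frac{\Psi(k\tau)}{\Psi(k\tau^-)}\Big|(\bar X_{T-k\tau}).
\]
Between jumps, It\^o's formula gives
\[
d\log\Psi(T-t,\bar X_t)=d\log\bar{\mathcal E}_t-\frac{(\partial_s-\bar\LL)\Psi}{\Psi}(T-t,\bar X_t)\,dt .
\]
Since $e^{-F/\eps}\le\Psi\le e^{F/\eps}$, it follows that
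\begin{equation}\label{eq:ito}
\bar{\mathcal E}_t^{-1}\le e^{2F/\eps}e^{\mathcal A}\quad\text{for }t\le T,\qquad
e^{\bar f(\bar X_T)/\eps}\,\bar{\mathcal E}_T^{-1}\le\Psi(T,x)\,e^{\mathcal A}.
\end{equation}

Let $\PP^*$ be the law with density $e^{\bar f(\bar X_T)/\eps}/\bar\psi(T,x)$. For $s\le s'\le T$ and
$\varphi\ge0$, the Markov property gives
\[
\E^*\big[\varphi(\bar X_{T-s})\mid\mathcal F_{T-s'}\big]
=\frac{\bar P_{s'-s}\big(\varphi\,\bar\psi(s)\big)}{\bar\psi(s')}(\bar X_{T-s'}).
\]
By Proposition~\ref{prop:acc}, both $\Psi(s)$ and $\Psi(s^-)$ are at least $\bar\psi(s)/2$. Consider the
part of $\mathcal A$ accumulated by the process during the closed time interval $[t,T]$. Its conditional
$\PP^*$-expectation given $\mathcal F_t$ is therefore at most
$2(\mathcal D/\bar\psi)(T-t,\bar X_t)\le\delta$. We now use Khas'minskii's argument. Bound $\mathcal A^k$
by $k!$ times the integral over ordered times $t_1\le\dots\le t_k$, and condition successively at
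$t_{k-1},\dots,t_1$. This gives $\E^*\mathcal A^k\le k!\,\delta^k$. Hence
\[
\E^*e^{3\mathcal A}\le(1-3\delta)^{-1},\qquad\text{and so}\qquad\E_x\,e^{3\mathcal A}\le2e^{2F/\eps}.
\]

On the event $\{\rho>T\}$, the second inequality in~\eqref{eq:ito} yields
\[
\E_x\big[e^{2f(X_T)/\eps}\mathcal E^{-1};\rho>T\big]\le\bar\psi(T,x)\,\Psi(T,x)\,\E^*e^{\mathcal A}
\le(1+\delta)\,\psi(T,x)^2 .
\]
On its complement, we use the first inequality in~\eqref{eq:ito}, H\"older's inequality,
\eqref{eq:tails} and~\eqref{eq:exit}:
\[
\E_x\big[e^{2f(X_T)/\eps}\mathcal E^{-1};\rho\le T\big]
\le e^{2F/\eps}\Big(e^{C_r/\eps}\cdot2e^{2F/\eps}\cdot\PP_x(\rho\le T_*)\Big)^{1/3}
\le Ce^{-(2C_r+1)/\eps}.
\]
Since $\psi\ge e^{-C_r/\eps}$, we have shown that
\begin{equation}\label{eq:second}
\E_x\big[e^{2f(X_T)/\eps}/\mathcal E\big]\le(1+\delta)\,\psi(T,x)^2\qquad\text{for }T\le T_*,\ |x|\le r .
\end{equation}

\smallskip\noindent\emph{The variance for $T>T_*$.}
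Let $|x_0|\le r_0$. The control vanishes before $t_0=T-T_*$, and it vanishes throughout if $|X_{t_0}|>r$.
The Markov property at $t_0$ and~\eqref{eq:second} give
\[
\E_{x_0}\big[e^{2f(X_T)/\eps}/\mathcal E\big]\le(1+\delta)\sup_{|x|\le r}\psi(T_*,x)^2
+\E_{x_0}\big[e^{2f(X_T)/\eps};|X_{t_0}|>r\big].
\]
By~\eqref{eq:mix}, the first term is at most $(1+\delta)A_\eps^2$. By the Cauchy--Schwarz inequality,
\eqref{eq:tails} and~\eqref{eq:param}, the second term is at most
$e^{(C_{r_0}-cr^2/2)/\eps}\le e^{-1/\eps}A_\eps^2$. In view of~\eqref{eq:RV}, this proves (ii). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{prop:dw}}\label{app:dw}

Let $Z^*=\max_x(x-2V(x))$, so that $Z^*\ge1$. The invariant density is proportional to $e^{-2V/\eps}$, and
Laplace's method gives $Z_\eps(\infty)\to Z^*$. For fixed $T$, the Freidlin--Wentzell theorem~\cite{FW},
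localized by~\eqref{eq:tails}, gives
\[
Z_\eps(T)\longrightarrow Z^0(T)=\sup_{\phi_0=-1}\Big(\phi_T-\frac12\int_0^T|\dot\phi+V'(\phi)|^2dt\Big).
\]
Since $\frac12|\dot\phi+V'(\phi)|^2\ge2(V'(\phi)\dot\phi)_+$, the action is at least twice the upward
variation of $V(\phi)$. A path that ends at $x>0$ therefore has action at least
$\frac12+2V(x)\mathbf 1_{x>1}$. Considering the cases $x\le0$, $0<x\le1$ and $x>1$, we find that
$Z^0(T)\le Z^*-\frac12$ for every $T$.

Let $\beta$ be the lower limit in the proposition. We may assume that it is finite, and we let $\eps\to0$
along a sequence that attains it. By Lemma~\ref{lem:apriori}, $Z_\eps(T)$ is bounded in $T$. So the
polynomial $\sum_kc_k(T)\eps^k$ is bounded in $T$ at $q+1$ distinct values of $\eps$. By Lagrange
interpolation, every $c_k$ is bounded. Hence $\sup_T|Z_\eps(T)-c_0(T)|\to\beta$ along the sequence. Fixing
$T$ gives $c_0(T)\le Z^*-\frac12+\beta$. Letting $T\to\infty$ before $\eps\to0$ gives
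$Z^*\le\sup_Tc_0(T)+\beta$. Together these inequalities yield $\beta\ge1/4$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{BA} G.~Ben Arous. M\'ethodes de Laplace et de la phase stationnaire sur l'espace de Wiener.
\emph{Stochastics} 25, 1988.

\bibitem{Ch} M.~Chertkov. Reusing stochastic models: path experts, their interaction, and competing
instantons. arXiv:2612.37301, 2026.

\bibitem{DD} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10, 1946.

\bibitem{DSZ} P.~Dupuis, K.~Spiliopoulos and X.~Zhou. Escaping from an attractor: importance sampling and
rest points~I. \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{DW} P.~Dupuis and H.~Wang. Subsolutions of an Isaacs equation and efficient schemes for importance
sampling. \emph{Math. Oper. Res.} 32, 2007.

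\bibitem{Fe} G.~Ferr\'e. Stochastic viscosity approximations of Hamilton--Jacobi equations and variance
reduction. \emph{ESAIM Math. Model. Numer. Anal.} 57, 2023.

\bibitem{FG} G.~Ferr\'e and T.~Grafke. Approximate optimal controls via instanton expansion for low
temperature free energy computation. arXiv:2011.10990, 2020.

\bibitem{FJ} W.~H. Fleming and M.~R. James. Asymptotic series and exit time probabilities.
\emph{Ann. Probab.} 20, 1992.

\bibitem{FS} W.~H. Fleming and P.~E. Souganidis. Asymptotic series and the method of vanishing viscosity.
\emph{Indiana Univ. Math. J.} 35, 1986.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}.
Springer, 1998.

\bibitem{GW} P.~Glasserman and Y.~Wang. Counterexamples in importance sampling for large deviations
probabilities. \emph{Ann. Appl. Probab.} 7, 1997.

\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains.
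In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{KS} S.~Kusuoka and D.~W. Stroock. Asymptotics of certain Wiener functionals with degenerate
extrema. \emph{Comm. Pure Appl. Math.} 47, 1994.

\bibitem{LLM} A.~Leach, K.~K. Lin and M.~Morzfeld. Symmetrized importance samplers for stochastic
differential equations. \emph{Commun. Appl. Math. Comput. Sci.} 13, 2018.

\bibitem{LRSS} M.~Li, H.~Reimann, T.~Schorlepp and G.~Stadler. Beyond exponential tilting: sharp
asymptotics and improved importance sampling for rare events. arXiv:2610.27434, 2026.

\bibitem{Li} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{LRT} H.~Liu, O.~Runborg and N.~M. Tanushev. Error estimates for Gaussian beam superpositions.
\emph{Math. Comp.} 82, 2013.

\bibitem{Lu} M.~Ludewig. Strong short time asymptotics and convolution approximation of the heat kernel.
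arXiv:1607.05152, 2016.

\bibitem{NZ} B.~Nagy and J.~Zem\'anek. A resolvent condition implying power boundedness.
\emph{Studia Math.} 134, 1999.

\bibitem{OC} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains.
\emph{Numer. Math.} 65, 1993.

\bibitem{SGG} T.~Schorlepp, T.~Grafke and R.~Grauer. Symmetries and zero modes in sample path large
deviations. \emph{J. Stat. Phys.} 190, 2023.

\bibitem{Sp} K.~Spiliopoulos. Nonasymptotic performance analysis of importance sampling schemes for small
noise diffusions. \emph{J. Appl. Probab.} 52, 2015.

\bibitem{TVW} E.~Thiede, B.~Van Koten and J.~Weare. Sharp entrywise perturbation bounds for Markov chains.
\emph{SIAM J. Matrix Anal. Appl.} 36, 2015.

\bibitem{VW} E.~Vanden-Eijnden and J.~Weare. Rare event simulation of small noise diffusions.
\emph{Comm. Pure Appl. Math.} 65, 2012.

\end{thebibliography}

\end{document}
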